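\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of the existence of Bayesian fuzzy equilibria with a measure space of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Patriche's equilibrium existence theorem for Bayesian abstract fuzzy economies with a measure space of agents. Agents and states are merged into one measure space, and a connectedness argument shows that whether an agent can improve does not depend on the strategy profile. No lifting theorem is needed, and the conclusion is stronger: every feasible profile is an equilibrium. The measurability hypotheses are taken relative to the agents' private information. An example shows that the theorem is false if the constraints are unrelated to that information.
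\end{abstract}

\noindent\textit{Keywords:} Bayesian abstract fuzzy economy, Bayesian fuzzy equilibrium, private information, random fixed point.

\noindent AMS Subject Classification: 47H10, 91B50, 28B20.

\section{INTRODUCTION}

Fuzzy games, which go back to Kim and Lee \cite{KL}, combine the fuzzy sets of Zadeh \cite{Z} with the abstract economies of Debreu \cite{D} and of Shafer and Sonnenschein \cite{SS}. Games and abstract economies with private information and a measure space of agents were studied in \cite{KY,Y,P09}. Patriche \cite{P} brought these two lines together and stated an equilibrium existence theorem for upper semicontinuous fuzzy constraints and preferences. A version with an index set of agents is in \cite{P13}. For recent results on discontinuous preferences, based on Carath\'eodory-type selections, see \cite{BY}.

The proof in \cite{P} defines a correspondence by cases and checks its upper semicontinuity by a pasting argument. It then passes from states to strategies, and from strategies to profiles. This takes a measurability lifting theorem, two applications of a semicontinuity lifting theorem, weak compactness at both levels and the metrizability of the set of profiles. The proof in \cite{P13} also rests on pasting and lifting. We know of no simpler earlier proof.

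Our proof uses two observations. First, the profiles are just the measurable selections of one correspondence, for a suitable $\sigma$-algebra on the set of pairs (agent, state). The intermediate level therefore disappears. Second, the set of profiles at which a given agent can improve in a given state is both open and closed, so it is empty or contains every profile. There is then nothing to paste. One fixed point shows that the second alternative almost never occurs, and it follows that every feasible profile is an equilibrium.

Several ingredients are borrowed. Treating pairs as players, with a $\sigma$-algebra defined through sections, is the device of Balder \cite{B02} for the games of \cite{KY}. Looking for a fixed point in a weakly compact set of selections goes back to Schmeidler \cite{S} and is also the plan of \cite{P}. The use of Mazur's theorem in Step 4 below is classical; compare \cite[Section 1.4]{AC}. Our stronger conclusion is related to Balder's result \cite{B00} that the usual hypotheses on non-ordered preferences force them to be empty almost everywhere on the nonatomic part of the space of agents. The connectedness argument applies to atoms as well.

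One hypothesis needs care. The statement in \cite{P} does not name the $\sigma$-algebra on states for which the constraints and preferences are measurable. If it is the $\sigma$-algebra of all events, the statement is false (Example~\ref{ex}). The proof in \cite{P} takes selections that are measurable for the private information, and the corresponding hypothesis on preferences in \cite[Section 4]{P} is written with the private $\sigma$-algebras. We adopt this reading and display it as assumption A.6). We also prove the theorem with A.6) replaced by the bare existence of the selections that \cite{P} uses.

Section 2 fixes the notation. Section 3 contains the model, the theorem and its complete proof. Section 4, which that proof does not use, discusses A.6). The classical results we quote are stated in the Appendix.

\section{NOTATION AND DEFINITION}

Throughout, $Y$ is a separable Banach space, regarded as a real space, and $(\Omega,\mathcal F,\mu)$ is a complete finite separable measure space. The Bochner space $L_1(\mu,Y)$ is then separable. The measure space $(T,\tau,\nu)$ is finite and complete; Remark~\ref{finite} shows that this loses no generality. We write $\beta(W)$ for the Borel $\sigma$-algebra of a topological space $W$, and $2^W$ for the set of its subsets.

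\begin{definition}
Let $C:Z\to 2^W$ be a correspondence, and put $C^-(V)=\{\zeta\in Z:C(\zeta)\cap V\neq\emptyset\}$. Given a $\sigma$-algebra $\mathcal A$ on $Z$, we say that $C$ is \emph{lower measurable} if $C^-(V)\in\mathcal A$ for all open $V$, and that it has a \emph{measurable graph} if $\{(\zeta,w):w\in C(\zeta)\}\in\mathcal A\otimes\beta(W)$. Given a topology on $Z$, we say that $C$ is \emph{upper semicontinuous} if $\{\zeta:C(\zeta)\subset V\}$ is open for all open $V$.
\end{definition}

Points of $T\times\Omega$ are written $s=(t,\omega)$, and $E_t=\{\omega:(t,\omega)\in E\}$.

\begin{definition}
A set $N\subset T\times\Omega$ is \emph{negligible} if $\mu(N_t)=0$ for $\nu$-almost every $t$. On $T\times\Omega$, ``a.e.'' means outside a negligible set.
\end{definition}

By Fubini's theorem, a set in $\tau\otimes\mathcal F$ is negligible exactly when it is $\nu\otimes\mu$-null. So $\nu\otimes\mu$ extends to a complete measure $m$ on the $\sigma$-algebra $\mathcal M$ generated by $\tau\otimes\mathcal F$ and the negligible sets, and the $m$-null sets are the negligible ones. We use the usual isometric identification (see \cite[III.11]{DS})
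\[
L_1(\nu,L_1(\mu,Y))=L_1(\nu\otimes\mu,Y)=L_1(m,Y).
\]

\begin{definition}
A \emph{fuzzy set} on $Y$ is a function $D:Y\to[0,1]$, and its \emph{$\alpha$-cut} is $(D)_\alpha=\{v\in Y:D(v)\ge\alpha\}$. A \emph{fuzzy mapping} is a map whose values are fuzzy sets on $Y$.
\end{definition}

\section{EQUILIBRIUM EXISTENCE FOR BAYESIAN ABSTRACT FUZZY ECONOMIES}

\subsection{THE MODEL}

We recall the model of \cite{P}. The agents are the points of $T$ and the states are the points of $\Omega$. The information of agent $t$ is a $\sigma$-algebra $\mathcal F_t\subset\mathcal F$. Actions are described by a fuzzy mapping $X$ on $T\times\Omega$ and a level $z\in(0,1]$; put $X^*(s)=(X(s))_z$. The sets of \emph{strategies} of agent $t$ and of \emph{profiles} are
\begin{align*}
S^1_{X_t}&=\{u\in L_1(\mu,Y): u\text{ has an $\mathcal F_t$-measurable version},\ u(\omega)\in X^*(t,\omega)\ \mu\text{-a.e.}\},\\
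S^1_X&=\{x\in L_1(\nu,L_1(\mu,Y)): x(t)\in S^1_{X_t}\ \nu\text{-a.e.}\}.
\end{align*}
As in \cite{P}, $S^1_X$ carries the weak topology.

\begin{definition}
A \emph{Bayesian abstract fuzzy economy} consists of these data, fuzzy mappings $A$ (constraints) and $P$ (preferences) on $T\times\Omega\times S^1_X$, and functions $a,p:S^1_X\to(0,1]$, such that the cuts
\[
A^*(s,x)=(A(s,x))_{a(x)},\qquad P^*(s,x)=(P(s,x))_{p(x)}
\]
are contained in $X^*(s)$. We put $\Phi(s,x)=A^*(s,x)\cap P^*(s,x)$.
\end{definition}

\begin{definition}
A profile $x$ is \emph{feasible} if $x(s)\in A^*(s,x)$ a.e. It is a \emph{Bayesian fuzzy equilibrium} if, in addition, $\Phi(s,x)=\emptyset$ a.e.
\end{definition}

\subsection{EXISTENCE OF THE EQUILIBRIUM}

Assumptions A.1)--A.5) below are those of \cite[Section 3.2]{P}, except that A.5)(a) is required only almost everywhere. Assumption A.6) is the reading of measurability explained in the Introduction.

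\begin{theorem}\label{main}
Let a Bayesian abstract fuzzy economy satisfy the following conditions.
\begin{itemize}
\item[A.1)] (a) $X^*$ has non-empty, convex, weakly compact values and is integrably bounded: there is $h\in L_1(\nu\otimes\mu,\mathbb R)$ with $\sup\{\|v\|:v\in X^*(s)\}\le h(s)$ a.e.

(b) The graph of $X^*(t,\cdot)$ belongs to $\mathcal F_t\otimes\beta(Y)$ for every $t$.

\item[A.2)] (a) The graph of $A^*$ belongs to $\tau\otimes\mathcal F\otimes\beta(S^1_X)\otimes\beta(Y)$.

(b) Every $A^*(s,\cdot)$ is upper semicontinuous, with non-empty closed convex values.

\item[A.3)] $P^*$ has the two properties required of $A^*$ in A.2).

\item[A.4)] The graph of $t\mapsto S^1_{X_t}$ belongs to $\tau\otimes\beta(L_1(\mu,Y))$.

\item[A.5)] (a) Every profile $x$ satisfies $x(s)\notin\Phi(s,x)$ a.e.

(b) For every $s$, the set $U^s=\{x\in S^1_X:\Phi(s,x)\neq\emptyset\}$ is open in $S^1_X$.

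\item[A.6)] For every profile $x$ and $\nu$-almost every $t$, the graphs of $A^*(t,\cdot,x)$ and $P^*(t,\cdot,x)$ belong to $\mathcal F_t\otimes\beta(Y)$.
\end{itemize}
Then a Bayesian fuzzy equilibrium exists. Moreover, there is a negligible set $B$ such that $\Phi(s,x)=\emptyset$ for all $s\notin B$ and all $x$. In particular, every feasible profile is an equilibrium.
\end{theorem}

\begin{proof}
\emph{Step 1: the profiles as selections.} Let $\overline{\mathcal F}_t$ be the $\sigma$-algebra generated by $\mathcal F_t$ and the $\mu$-null sets, and let
\[
\Sigma=\{E\in\mathcal M: E_t\in\overline{\mathcal F}_t\text{ for $\nu$-almost every }t\}.
\]
This is a $\sigma$-algebra containing the negligible sets. Since $\beta(Y)$ is countably generated, $x\in L_1(m,Y)$ is $\Sigma$-measurable exactly when almost every $x(t,\cdot)$ is $\overline{\mathcal F}_t$-measurable, that is, has an $\mathcal F_t$-measurable version. Hence
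\begin{equation}\label{K}
S^1_X=\{x\in L_1(m,Y): x\text{ is $\Sigma$-measurable and }x(s)\in X^*(s)\text{ a.e.}\}.
\end{equation}
This set is convex and norm closed, so it is weakly compact by A.1)(a) and Theorem~\ref{compact}. It is also non-empty. Indeed, by A.1) and Theorem~\ref{select} on $(\Omega,\overline{\mathcal F}_t,\mu)$, almost all of the closed sets $S^1_{X_t}$ are non-empty. By A.4) and the same theorem they have a measurable selection, which is integrable by A.1)(a).

\smallskip
\emph{Step 2: the set $B=\{s:\Phi(s,x)\ne\emptyset\}$ does not depend on $x$.} Fix $s$. If $x\notin U^s$, then $A^*(s,x)$ and $P^*(s,x)$ are disjoint, convex and weakly compact, so they lie in disjoint open half-spaces. By upper semicontinuity, $A^*(s,x')$ and $P^*(s,x')$ lie in the same half-spaces for all $x'$ near $x$. Thus $U^s$ is closed. It is open by A.5)(b), and the convex set $S^1_X$ is connected. Therefore $U^s=\emptyset$ or $U^s=S^1_X$, as claimed.

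Now define
\[
F(s,x)=\begin{cases}\Phi(s,x),&s\in B,\\ A^*(s,x),&s\notin B,\end{cases}
\qquad
\Gamma(x)=\{y\in S^1_X:y(s)\in F(s,x)\text{ a.e.}\}.
\]
The values of $F$ are non-empty, closed and convex, and those of $\Gamma$ are convex.

\smallskip
\emph{Step 3: $\Gamma(x)$ is non-empty.} Let $C$ be $A^*(\cdot,x)$ or $\Phi(\cdot,x)$, and let $V\subset Y$ be open. By Theorem~\ref{select}(a), assumptions A.2) and A.3) give $C^-(V)\in\mathcal M$, and A.6) gives $(C^-(V))_t\in\overline{\mathcal F}_t$ for almost every $t$. So $C^-(V)\in\Sigma$. Taking $V=Y$ shows that $B\in\Sigma$, and hence $F(\cdot,x)$ is lower measurable for $\Sigma$. By Theorem~\ref{select}(b) it has a $\Sigma$-measurable selection. This selection is dominated by $h$, so it belongs to $\Gamma(x)$ by \eqref{K}.

\smallskip
\emph{Step 4: $\Gamma$ has a closed graph.} Let $x_n\to x$ and $y_n\to y$ weakly, with $y_n\in\Gamma(x_n)$. By Mazur's theorem there are convex combinations $w_n$ of $\{y_k:k\ge n\}$ with $\|w_n-y\|_1\le2^{-n}$, and then $w_n\to y$ a.e. Fix $s$ such that $w_n(s)\to y(s)$ and $y_k(s)\in F(s,x_k)$ for all $k$; almost every $s$ qualifies.

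Let $H$ be an open half-space containing $A^*(s,x)$. For large $k$ we have $y_k(s)\in A^*(s,x_k)\subset H$. So $w_n(s)\in H$ for large $n$, and $y(s)$ lies in the closure of $H$. Since $H$ is arbitrary, the separation theorem gives $y(s)\in A^*(s,x)$. If $s\in B$, the same argument gives $y(s)\in P^*(s,x)$. Thus $y\in\Gamma(x)$. The graph of $\Gamma$ is therefore sequentially closed in the weakly compact set $S^1_X\times S^1_X$, and so it is closed by the Eberlein--\v Smulian theorem.

\smallskip
\emph{Step 5: conclusion.} By Theorem~\ref{fix} there is $x^*\in\Gamma(x^*)$. This profile is feasible, and $x^*(s)\in\Phi(s,x^*)$ for almost every $s\in B$. By A.5)(a), $B$ is negligible. Since $\Phi(s,x)=\emptyset$ for all $s\notin B$ and all $x$, the theorem follows.
\end{proof}

\begin{remark}
Upper semicontinuity was used only for open half-spaces, so $Y$ may carry either its norm or its weak topology in A.2)(b) and A.3). Assumption A.4) served only to show that some profile exists. If $P$ is dropped and $B$ is replaced by $\emptyset$, the same proof yields a feasible profile. Under A.6) for $A^*$, this is the random fixed point theorem of \cite[Section 4]{P}.
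\end{remark}

\begin{remark}\label{finite}
Theorem~\ref{main} holds for an arbitrary measure space of agents. Take $h\ge0$ to be $\tau\otimes\mathcal F$-measurable, with $g(t)=\int h(t,\omega)\,d\mu$ integrable for $\nu$. Profiles vanish where $g=0$. On $\{0<g<\infty\}$, replace $\nu$ by the completion of the finite measure $g\,d\nu$, and divide the actions of agent $t$ by $g(t)$. This acts on profiles as a linear isometry and preserves the hypotheses, so the theorem applies there. Almost everywhere on $\{g=0\}\times\Omega$ all three cuts equal $\{0\}$, so that set is negligible by A.5)(a).
\end{remark}

\section{THE INFORMATION ASSUMPTION}

Assumptions A.1)--A.5) alone do not give an equilibrium.

\begin{example}\label{ex}
Take one agent, two equally likely states $\Omega=\{0,1\}$, $\mathcal F=2^\Omega$, $\mathcal F_t=\{\emptyset,\Omega\}$ and $Y=\mathbb R$. Let $a=p=z=1$, and let $X$, $A$ and $P$ in state $\omega$ be the indicator functions of $[0,2]$, $\{\omega\}$ and $\{2\}$. Then $\Phi$ is always empty, and A.1)--A.5) hold. Profiles are constant in $\omega$, whereas feasibility requires $x(t,\omega)=\omega$ in both states. So there is no equilibrium.
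\end{example}

The step of \cite{P} that fails in this example is the assertion that the correspondence called $\varphi$ there has non-empty values. Part (a) below assumes only that assertion. Part (b) treats A.5)(a) in the pointwise form in which \cite{P} states it. Steps 1 and 2 did not use A.6), so $B$, $F$ and $\Gamma$ are still defined.

\begin{theorem}
Assume A.1)--A.5).
\begin{itemize}
\item[(a)] Suppose that for every profile $x$ and almost every $t$, some $u\in S^1_{X_t}$ satisfies $u(\omega)\in F(t,\omega,x)$ $\mu$-a.e. Then all the conclusions of Theorem~\ref{main} hold.
\item[(b)] Suppose that $x(s)\notin\Phi(s,x)$ for every $s$ and every function $x$ representing a profile. Then $B=\emptyset$. The equilibria are thus exactly the feasible profiles, and the condition in (a) only asks that, against each profile, almost every agent has a strategy satisfying the constraint.
\end{itemize}
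\end{theorem}

\begin{proof}
(a) Only Step 3 has to be replaced. Fix $x$. As in that step, $F(\cdot,x)$ is lower measurable for $\mathcal M$, and each $F(t,\cdot,x)$ is lower measurable for $\mathcal F$. So the function
\[
\delta(t,u)=\int_\Omega\min\{1,\operatorname{dist}(u(\omega),F(t,\omega,x))\}\,d\mu(\omega),\qquad u\in L_1(\mu,Y),
\]
is well defined, and it is measurable in $t$ by Fubini's theorem. It is Lipschitz in $u$, hence jointly measurable. By A.4), the correspondence $t\mapsto\{u\in S^1_{X_t}:\delta(t,u)=0\}$ has a measurable graph. Its values are closed and almost all non-empty. Theorem~\ref{select} gives a measurable selection, which belongs to $\Gamma(x)$.

(b) Suppose that $s=(t_0,\omega_0)\in B$, and take a profile $x_0$. If $\{s\}$ is negligible, we may redefine $x_0(s)$ to be a point of $\Phi(s,x_0)$, which is a contradiction. Otherwise $s$ lies in no negligible set, and every profile has a well-defined value at $s$.

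Each $v\in X^*(s)$ is such a value. To see this, let $u$ equal $v$ on $\{\omega:v\in X^*(t_0,\omega)\}\in\mathcal F_{t_0}$ and $x_0(t_0)$ elsewhere, so that $u\in S^1_{X_{t_0}}$. The profile equal to $u$ on $\{t:u\in S^1_{X_t}\}\in\tau$ and to $x_0(t)$ elsewhere takes the value $v$ at $s$.

Hence $x\mapsto\{y\in S^1_X:y(s)\in\Phi(s,x)\}$ has non-empty convex values. Its graph is closed by the argument of Step 4, because convergence a.e. implies convergence at $s$. By Theorem~\ref{fix} it has a fixed point, which is again a contradiction.
\end{proof}

\section{APPENDIX}

Besides the textbook theorems of Fubini, Hahn--Banach, Mazur and Eberlein--\v Smulian \cite{DS}, we used the following three results.

\begin{theorem}[Measurable projection and selection {\cite[Chapter III]{CV}, \cite{KRN}}]\label{select}
Let $(Z,\mathcal A,\lambda)$ be a complete finite measure space, $W$ a complete separable metric space and $C:Z\to2^W$ a correspondence.
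\begin{itemize}
\item[(a)] If $C$ has a measurable graph, then it is lower measurable.
\item[(b)] If $C$ is lower measurable and has non-empty closed values, then there is a measurable $f:Z\to W$ with $f(\zeta)\in C(\zeta)$ for all $\zeta$.
\end{itemize}
\end{theorem}

\begin{theorem}[Diestel's criterion {\cite[Corollary 2.6]{DRS}}]\label{compact}
Let $(Z,\mathcal A,\lambda)$ be a finite measure space, let $h\in L_1(\lambda,\mathbb R)$, and let $C(\zeta)\subset Y$ be weakly compact for each $\zeta\in Z$. Then the set of all $f\in L_1(\lambda,Y)$ with $\|f(\zeta)\|\le h(\zeta)$ and $f(\zeta)\in C(\zeta)$ $\lambda$-a.e. is relatively weakly compact.
\end{theorem}

\begin{theorem}[Fan \cite{F}, Glicksberg \cite{G}]\label{fix}
Let $K$ be a non-empty compact convex subset of a Hausdorff locally convex space. If $\Gamma:K\to2^K$ has a closed graph and non-empty convex values, then $x\in\Gamma(x)$ for some $x\in K$.
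\end{theorem}

\end{document}
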